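# Combinatorial Bandits with (Better) Offline Data: Exact Regret and a Braess Paradox

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regret bounds for warm-started bandit policies improve as the offline dataset grows and as the bound on its bias tightens. We ask whether the regret itself improves. We show that the exploration of MIN-COMB-UCB, the combinatorial policy of Cheung and Lyu, converges to a traffic-type equilibrium. This gives the exact coefficient of $\log T$ in its regret in several data regimes, for every action set. The formula appears to be new even without offline data. We then find a paradox. With $K$ base arms and actions of size at most $m$, enlarging an unbiased dataset can multiply the regret by $\Theta((mK)^{1/3})$, and by no more. If bias is allowed and each arm's data are either abundant or absent, the tight factor is $\Theta((mK)^{1/2})$. In general the factor is unbounded, already with four base arms. In the first two regimes, having data is nevertheless never worse than having none. Matroids are immune to the paradox, and a planning step removes it for all action sets.

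## 1 Introduction

A courier who learns the fastest route through a city rarely starts from nothing. Last year's travel times are available for many roads, although they may be out of date. Cheung and Lyu (2024) model this situation as a combinatorial bandit with possibly biased offline data. The Decision Maker (DM) holds $T_{\rm S}(a)$ offline samples of each base arm $a$, together with a valid bound $V(a)$ on their bias. Their policy MIN-COMB-UCB computes two upper confidence bounds for each base arm, one with the offline data and one without, and uses the smaller.

This design looks safe, because the offline data can only sharpen a valid confidence bound. The known guarantees, however, compare one upper bound on the regret with another. A firm that considers buying more data needs to know something else: **what happens to the regret itself?**

### 1.1 Research Intuitions and Main Contributions

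In a multi-armed bandit, a sub-optimal arm is pulled until its confidence bound falls below the best mean. A sharper bound then means fewer pulls in the long run. In a combinatorial bandit, the confidence bounds also decide *which action* is used to explore a base arm. Sharper bounds on a cheap route can divert exploration to an expensive one. This leads to our question.

> *(Q) If the DM obtains more offline samples, or a tighter valid bias bound, can the regret of MIN-COMB-UCB increase? By how much?*

**Exact Regret.** Answering (Q) requires lower bounds on the policy's regret as well as upper bounds. Let $A^*$ be the optimal action and $\Delta(A)$ the gap of action $A$. Without offline data, we prove that the expected regret is $(6\Psi_0+o(1))\log T$, where

$$\Psi_0=\min\Big\{\sum_{a\notin A^*}\frac1{x_a}\ :\ x>0,\ \sum_{a\in A\setminus A^*}x_a\le\Delta(A)\ \text{ for all actions }A\Big\}.\tag{1}$$

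This holds for every action set and every dependence between base arms. Section 3 extends the result to offline data.

**A Braess Paradox and Its Size.** The table gives the largest factor by which the coefficient of $\log T$ can increase (Sections 3–5). "All-or-nothing" means that each base arm has either far fewer or far more than $\log T$ offline samples.

| Setting | Relative to no data | Relative to poorer data |
|---|---|---|
| Matroids, any data | $1$ | $1$ |
| Unbiased data | $1$ | $\Theta((mK)^{1/3})$ |
| All-or-nothing data, any bias | $1$ | $\Theta((mK)^{1/2})$ |
| General data | in $(1,4]$ | unbounded |

In each of the three lower bounds in the last column, the only change is that one base arm receives more unbiased samples.

**A Remedy.** Section 6 gives a policy whose regret is asymptotically at most that of MIN-COMB-UCB run on any poorer dataset.

### 1.2 Key Insights and Managerial Implications

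The value of offline data cannot be assessed one base arm at a time. Biases add up along an action, and data on one arm change how other arms are explored.

The dangerous case is an expensive action that the offline data *almost* rule out. An optimistic policy resolves the remaining doubt by playing that action, even when a cheap action would supply the same evidence. Our examples are tuned to this case, and we do not claim that it is typical.

### 1.3 Related Works

**Bandits with Offline Data.** Shivaswamy and Joachims (2012) treat unbiased data. Cheung and Lyu (2024) and Zhou et al. (2025) give regret bounds for combinatorial bandits with biased data. For multi-armed bandits, Prevost et al. (2025, 2026) obtain sharp asymptotic constants. Prevost et al. (2025) also observe in simulations that data on the optimal arm can raise the early regret. That effect vanishes asymptotically, whereas ours changes the leading term.

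**Regret of Optimistic Policies.** Without data, MIN-COMB-UCB is the policy CUCB, or CombUCB1, up to the choice of confidence radius. Its gap-dependent bounds are tight in the worst case over action sets (Chen et al., 2013; Kveton et al., 2015; Wang and Chen, 2017). Exact asymptotics for optimistic policies are known for multi-armed bandits (Kalvit and Zeevi, 2021; Fan and Glynn, 2022) and for matroids (Talebi and Proutière, 2016). We know of no such result for general action sets. Lattimore and Szepesvári (2017) show that optimism can be far from optimal in linear bandits. We instead compare one optimistic policy with itself.

**Equilibria in Networks.** Program (1) is the minimum potential delay allocation of Massoulié and Roberts (2002). Our proofs use a potential of the kind introduced by Beckmann et al. (1956), and our limiting dynamics are rate-independent in the sense of Mielke and Theil (2004). In traffic, an extra road (Braess, 1968) or extra information (Acemoglu et al., 2018) can increase costs, and matroids are immune to Braess's paradox (Fujishige et al., 2017). Our results are analogues for a single learner.

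### 1.4 Notation

We write $z_+=\max\{z,0\}$ and $z_-=(-z)_+$. We set $\ell_t=2\log(4Kt^3)$ and $L=\ell_T\sim6\log T$. Limits are taken as $T\to\infty$, with the action set, the reward distributions and $V$ fixed.

## 2 Model: Combinatorial Bandits with Offline Data

There are $K$ base arms and a family $\mathcal B$ of at least two actions. Each action is a set of at most $m$ base arms, and each base arm belongs to some action. In round $t$ the DM plays $A_t\in\mathcal B$, observes the outcome of each $a\in A_t$, and earns their sum. Outcome vectors are i.i.d. over rounds. Their coordinates are 1-subGaussian with means $\mu(a)$, and may be dependent.

We assume a unique optimal action $A^*$. The regret is $\mathrm{Reg}_T=\sum_{t\le T}\Delta(A_t)$. Let $E$ be the set of base arms outside $A^*$. For $x\in[0,\infty]^E$, write $x(A)=\sum_{a\in A\cap E}x_a$, and let

$$\mathcal X=\{x\ge0:\ x(A)\le\Delta(A)\text{ for all }A\in\mathcal B\}.$$

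This is a compact polytope containing strictly positive points. We denote the minimizer of (1) by $x^\circ$.

Before round 1, the DM receives $T_{\rm S}(a)$ i.i.d. 1-subGaussian samples of each arm $a$, independent of the online outcomes. They have mean $\mu^{\rm off}(a)$ and average $\hat X(a)$. The DM knows a finite bound $V(a)\ge|\mu^{\rm off}(a)-\mu(a)|$. The discrepancy of Cheung and Lyu is $\omega_a=V(a)+\mu^{\rm off}(a)-\mu(a)\ge0$.

### 2.1 The Policy MIN-COMB-UCB

The policy first spends at most $K$ rounds observing every base arm. Afterwards, suppose that $a$ has $N=N_t(a)$ online observations before round $t$, with average $\hat R$. Its index is

$$\min\left\{\hat R+\sqrt{\frac{\ell_t}N},\ \ \frac{N\hat R+T_{\rm S}(a)\big(\hat X(a)+V(a)\big)}{N+T_{\rm S}(a)}+\sqrt{\frac{\ell_t}{N+T_{\rm S}(a)}}\right\}.$$

The policy plays an action with the largest total index, breaking ties arbitrarily. This is Algorithm 2 of Cheung and Lyu, with an exact oracle and their choice $\delta_t=1/(2Kt^2)$.

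### 2.2 Comparing Datasets

Offline data affect the leading term only when their size is at least of order $\log T$. We therefore let $T_{\rm S}(a)$ depend on $T$, with $T_{\rm S}(a)/L\to\kappa_a\in[0,\infty]$, and we call $D=(\kappa,\omega)$ the dataset. It is *unbiased* if $V\equiv0$, and *all-or-nothing* if every $\kappa_a\in\{0,\infty\}$.

Let $\underline C(D)$ and $\overline C(D)$ be the lower and upper limits of $\mathbb E[\mathrm{Reg}_T]/L$ under MIN-COMB-UCB. We write $C(D)$ when they agree.

When $N_t(a)=nL$ and $\ell_t=sL$, the index of $a$ exceeds $\mu(a)$ by approximately the *bonus*

$$\beta_a(n,s)=\min\left\{\sqrt{\frac sn},\ \sqrt{\frac s{n+\kappa_a}}+\frac{\kappa_a\omega_a}{n+\kappa_a}\right\}.\tag{2}$$

We read this as $\sqrt{s/n}$ if $\kappa_a=0$, and as $\min\{\sqrt{s/n},\omega_a\}$ if $\kappa_a=\infty$. For $s>0$, the bonus is a continuous function of $(n,s,\kappa_a)$ with values in $[0,\infty]$. It is non-decreasing in $s$. It is strictly decreasing in $n$, except for a flat part at height $\omega_a$ when $\kappa_a=\infty$.

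We write $D\preceq D'$ if $\kappa\le\kappa'$ and $\omega\ge\omega'$. This covers both adding samples and tightening $V$. *A better dataset has smaller bonuses.* To see this, for $n>0$ put

$$r=\sqrt{s/n},\qquad p=\frac n{n+\kappa_a},\qquad \phi(q)=r\sqrt q+\omega_a(1-q).\tag{3}$$

By concavity, $\beta_a=\min\{\phi(p),\phi(1)\}=\min_{[p,1]}\phi$. This cannot increase when $p$ or $\omega_a$ decreases.

Throughout, datasets are assumed *non-degenerate*: $\omega(A)\ne\Delta(A)$ for each $A\ne A^*$ whose arms in $E$ all have $\kappa_a=\infty$. This excludes only exact ties. It is automatic for unbiased data, and whenever all $\kappa_a$ are finite.

## 3 The Exact Regret of MIN-COMB-UCB

### 3.1 A Finite-Horizon Bound

A point $x\in\mathcal X$ assigns to each base arm a share of the gaps of the actions containing it. These shares play the role of the gaps in a multi-armed bandit.

**Proposition 1.** *For every $T$ and every strictly positive $x\in\mathcal X$,*

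$$\mathbb E[\mathrm{Reg}_T]\le\sum_{a\in E}\left[\frac{32L}{x_a}-T_{\rm S}(a)\,x_a\Big(1-\frac{2\omega_a}{x_a}\Big)_+^2\right]_++(K+2)\max_A\Delta(A).$$

Proposition 1 is proved in Appendix A.1. Let $\Delta_{\min}(a)$ be the least gap of an action containing $a$. The choice $x_a=\Delta_{\min}(a)/m$ recovers the order of the bound of Kveton et al. (2015). Like earlier bounds, this one improves with the data, so it cannot settle (Q).

### 3.2 Equilibrium Paths

Think of $\alpha_A(s)L$ as the number of plays of $A$ up to round $T^s$.

**Definition 1.** An *equilibrium path* is a family of continuous non-decreasing functions $(\alpha_A)_{A\neq A^*}$ on $[0,1]$, starting at $0$, with the following property. Put

$$n_a(s)=\sum_{A\ni a}\alpha_A(s),\qquad x_a(s)=\beta_a(n_a(s),s)\qquad(a\in E).$$

For every $s\in(0,1]$ we have $x(s)\in\mathcal X$, and $x(s)(A)=\Delta(A)$ if $s$ lies in the support of $d\alpha_A$.

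We call $A$ *tight* when this equality holds, and *slack* otherwise. The *cost* of the path is $c=c(1)$, where $c(s)=\sum_A\alpha_A(s)\Delta(A)$. Since only tight actions are played, every continuous $y:(0,1]\to\mathcal X$ satisfies

$$dc=\sum_{a\in E}x_a\,dn_a\ \ge\ \sum_{a\in E}y_a\,dn_a.\tag{4}$$

**Lemma 1.** *Equilibrium paths exist. Both $\underline C(D)$ and $\overline C(D)$ lie between the infimum and the supremum of their costs.*

Lemma 1 is proved in Appendix A.2. It reduces our questions to deterministic ones.

### 3.3 Exact Constants

For an all-or-nothing dataset, define the cap $u_a=\omega_a$ if $\kappa_a=\infty$, and $u_a=\infty$ otherwise. Let $E_+=\{a\in E:u_a>0\}$ and

$$\Psi(u)=\min\Big\{\sum_{a\in E_+}\frac1{x_a}\ :\ x\in\mathcal X,\ x\le u\Big\}.$$

The minimizer $x^*$ is unique by strict convexity. We regard $\Psi$ as a function of the caps that lie in $(0,\infty)$. It is convex, hence differentiable almost everywhere.

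**Theorem 1.** *Let $D$ be all-or-nothing. Every equilibrium path has $x(s)=x^*$ for all $s\in(0,1]$. If $\Psi$ is differentiable at $u$, then*

$$C(D)=\Psi(u)+\sum_{a:\,0<u_a<\infty}u_a\frac{\partial\Psi}{\partial u_a}(u).$$

*In particular, $C(D)=\Psi_0$ when there are no offline data.*

*Proof.* For $a\in E_+$, let $\Phi_a(n,s)=\inf_{0<z\le u_a}(nz+s/z)$. It equals $2\sqrt{ns}$ when $n\ge s/u_a^2$, and $nu_a+s/u_a$ otherwise. Wherever $\beta_a$ is finite, $\Phi_a$ is continuously differentiable, with $\partial_n\Phi_a=\beta_a$ and $\partial_s\Phi_a=1/\beta_a$. It tends to $0$ as $(n,s)\to0$.

All sums below run over $E_+$. The chain rule and (4) give

$$c+\int_0^1\sum_a\frac{ds}{x_a(s)}=\sum_a\Phi_a(n_a(1),1)\le\sum_a\Big(n_a(1)x_a^*+\frac1{x^*_a}\Big)\le c+\Psi(u).$$

Each $x(s)$ is feasible for the program, so the integrand is at least $\Psi(u)$. Hence $x(s)=x^*$ almost everywhere, and everywhere by continuity.

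Let $\lambda_a=(x_a^*)^{-2}-n_a(1)$. Since $x_a^*=\min\{n_a(1)^{-1/2},u_a\}$, we have $\lambda_a\ge0$, and $\lambda_a=0$ unless $x_a^*=u_a$. Therefore

$$c=\sum_an_a(1)x_a^*=\Psi(u)-\sum_{a:\,u_a<\infty}\lambda_au_a.$$

It remains to identify $\lambda$. Change the finite caps to $u'$, and let $y$ be feasible for the new program. By convexity of $1/z$ and by (4),

$$\sum_a\frac1{y_a}\ge\Psi(u)-\sum_a(n_a(1)+\lambda_a)(y_a-x_a^*)\ge\Psi(u)-\sum_{a:\,u_a<\infty}\lambda_a(u_a'-u_a).$$

So $-\lambda$ is a subgradient of $\Psi$ at $u$, and it equals the gradient when that exists. Lemma 1 completes the proof. ∎

**A correction.** Theorem 9 of Cheung and Lyu, as stated, gives bounded regret when the data are abundant and $\omega_a<\Delta_{\min}(a)$ for all $a\in E$. This cannot hold in general. Take two disjoint actions of size $m\ge3$, with gap $1$, $\kappa_a=\infty$ and $\omega_a=1/2$. Then $x^*_a=1/m$ lies strictly below its cap, so $C(D)=m^2=\Psi_0$. The data save nothing, because the discrepancies add up along the action. Proposition 1 supplies a valid saving term.

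When the sample sizes are of order $\log T$, the bonuses change along the path. For unbiased data the limit is still determined.

**Theorem 2.** *Let $D$ be unbiased, with arbitrary $\kappa$. All equilibrium paths have the same bonuses $x(\cdot)$ and the same cost, and this cost equals $C(D)$.*

Theorem 2 is proved in Appendix B.1. For matroids, the problem separates across base arms.

**Proposition 2.** *If $\mathcal B$ is the set of bases of a matroid, then for every dataset*

$$C(D)=\sum_{a\in E}\Delta_{\min}(a)\cdot\min\{n\ge0:\beta_a(n,1)\le\Delta_{\min}(a)\}.$$

*Consequently, $D\preceq D'$ implies $C(D')\le C(D)$.*

Proposition 2 is proved in Appendix B.2. It covers multi-armed bandits, where the answer to (Q) is therefore negative.

## 4 Offline Data versus No Data

**Theorem 3.**

*(a) If $D$ is unbiased or all-or-nothing, then $\overline C(D)\le\Psi_0$.*

*(b) For every $D$, $\overline C(D)\le4\Psi_0$.*

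*(c) There is an instance with three base arms on which $\underline C(D)>\Psi_0$.*

Theorem 3 is proved in Appendix B.3. Since $\Psi_0$ is the exact constant without data, part (a) compares actual regrets on each instance.

Part (c) uses a moderate amount of biased data. The policy relies on these data early and explores through an inefficient action. Later its purely online bound becomes the smaller one, so it loses the benefit of the data after having paid for the detour.

## 5 Better Data versus Poorer Data: A Braess Paradox

For a class of datasets, let $H(m,K)$ be the smallest number such that

$$\overline C(D')\le H(m,K)\cdot\underline C(D)$$

for all $D\preceq D'$ in the class, on all instances with at most $K$ base arms and actions of size at most $m$.

**Theorem 4.** *Let $m\ge2$ and $K\ge m+2$.*

*(a) For unbiased datasets, $\frac1{41}(mK)^{1/3}\le H(m,K)\le3(mK)^{1/3}$.*

*(b) For all-or-nothing datasets, $\frac1{18}(mK)^{1/2}\le H(m,K)\le(mK)^{1/2}$.*

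*(c) For general datasets, $H(m,K)=\infty$.*

The exponents differ for the following reason. Playing an expensive action immediately shrinks the bonuses that come from unbiased data, which limits the damage. A bonus that comes from a bias bound stays flat until the online data take over.

By Lemma 1, it suffices to compare the costs $c$ and $c'$ of equilibrium paths for $D$ and $D'$. Primed quantities refer to $D'$.

### 5.1 Proof of the Lower Bounds

Let $k=m-1$ and $J=\lfloor(K-3)/k\rfloor\ge1$. Then $kJ\ge(K-3)/2\ge K/8$, so $k^2J\ge mK/16$.

The base arms are $o,e,f$ and $J$ disjoint groups $G_1,\dots,G_J$ of $k$ arms each. The actions are the routes of a series-parallel network:

- the optimal route $\{o\}$;
- the short route $\{e,f\}$;
- the long routes $\{e\}\cup G_j$, for $j\le J$.

Any positive gaps can be realized by choosing the means.

For (a) and (b), give the short route gap $2$ and each long route gap $kh+3/2$, where $h>0$ is chosen below. Set $V(e)=V(f)=0$ and $\kappa_e=0$. The two datasets differ only in that $\kappa_f=0$ and $\kappa'_f=\infty$. Every group arm $g$ will have $\beta_g(0,1)=h$.

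Under $D$, playing only the short route, with $\alpha_{\{e,f\}}(s)=s$, is an equilibrium path. Indeed $x_e=x_f=1$, and the long routes are slack. By Theorem 2 in case (a) and Theorem 1 in case (b), all paths have these bonuses. Hence $C(D)=2$.

**(a)** Let $h=(J/k)^{1/3}$, and give the group arms unbiased data with $\kappa_g=h^{-2}$. By convexity, $\beta_g(n,1)\ge h-h^3n/2$.

Under $D'$, the short route is tight only when $n'_e(s)=s/4$. Its total usage is thus at most $1/4$. Let $z$ be the total usage of the long routes. Averaging their constraints at $s=1$ gives

$$(1/4+z)^{-1/2}+kh-z/2\le kh+3/2.$$

This fails for $z\le1/8$, since $\sqrt{8/3}>25/16$. Therefore $c'\ge kh/8$, and $c'/2\ge(k^2J)^{1/3}/16\ge(mK)^{1/3}/41$.

**(b)** Give the group arms $\kappa_g=\infty$ and $\omega_g=h=\sqrt J$.

Under $D'$, give each long route usage $4s/(9J)$ and the short route none. Then $x'_e=3/2$, $x'_f=0$ and $x'_g=h$. The long routes are tight and the short route is slack, so this is an equilibrium path.

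By Theorem 1, every path has these bonuses. Every path therefore uses only long routes, with total usage $4/9$. Hence $c'/2\ge\frac29k\sqrt J\ge\sqrt{mK}/18$.

**(c)** Use $J=k=1$, with $G_1=\{g\}$, and fix $\eta\in(0,1/2)$. Arms $e$ and $f$ have unbiased data with $\kappa_e=\kappa_f=1$. Arm $g$ has $\kappa_g=\infty$ and $\omega_g=\eta^{-1/2}$. The gaps are

$$\Delta(\{e,f\})=2(1+\eta)^{-1/2},\qquad\Delta(\{e,g\})=\eta^{-1/2}+(1+\eta/2)^{-1/2}.$$

Under $D$ we have $n_e\ge n_f$, so $x_e\le x_f$. The short route's constraint then gives $x_e\le(1+\eta)^{-1/2}$, and the long route is never tight. The short route is tight only when its usage equals $s(1+\eta)-1\le\eta$. Thus $c\le2\eta$.

Obtain $D'$ by raising $\kappa_f$ to $4$. Now $x'_e+x'_f\le3/2$, so the short route is never tight. If the long route had final usage below $\eta/2$, then $x'_g(1)=\eta^{-1/2}$ and $x'_e(1)>(1+\eta/2)^{-1/2}$, which violates its constraint. Thus $c'\ge\sqrt\eta/2$, and $H\ge1/(4\sqrt\eta)$. Let $\eta\to0$. ∎

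### 5.2 Proof of the Upper Bounds

**(a)** Let $F=\{a\in E:\kappa_a<\infty\}$. The other arms have zero bonus under both datasets, and all sums over arms below are restricted to $F$. Put

$$w_a=\sqrt{n_a(1)+\kappa_a},\qquad v_a(s)=\sqrt{n'_a(s)+\kappa_a},\qquad p_a=w_a-\sqrt{\kappa_a},\qquad q_a=(v_a(1)-w_a)_+.$$

Note that $v_a$ uses the *poorer* sample size, so $x'_a\le1/v_a$. Also $x_a(1)=1/w_a$, so (4) with $y=x(1)$ gives

$$c\ge\sum_an_a(1)/w_a\ge\sum_ap_a.$$

Let $d_a=1/w_a-1/v_a$. An action $A$ that is tight under $D'$ satisfies

$$\sum_{a\in A}1/v_a\ge\Delta(A)\ge\sum_{a\in A}1/w_a.$$

That is, $\sum_{a\in A}(d_a)_+\le\sum_{a\in A}(d_a)_-$. By Cauchy–Schwarz and the subadditivity of the square root,

$$\sum_{a\in A}\sqrt{(d_a)_+}\le\sqrt m\sum_{a\in A}\sqrt{(d_a)_-}.$$

Integrate this against $d\alpha'_A$, sum over $A$, and substitute $dn'_a=2v_a\,dv_a$. We have

$$v_a\sqrt{|d_a|}=\sqrt{v_a/w_a}\,\sqrt{|v_a-w_a|},$$

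and $v_a/w_a$ exceeds $1$ exactly when $d_a>0$. The integrated left side is therefore at least $\frac43\sum_aq_a^{3/2}$, and the right side is at most $\frac43\sqrt m\sum_ap_a^{3/2}$. Hence

$$\sum_aq_a^{3/2}\le\sqrt m\sum_ap_a^{3/2}\le\sqrt m\,c^{3/2}.$$

Hölder's inequality gives $\sum_aq_a\le(mK)^{1/3}c$. Finally, since $mK\ge8$,

$$c'\le\sum_a\int\frac{dn'_a}{v_a}\le2\sum_a(p_a+q_a)\le2\big(1+(mK)^{1/3}\big)c\le3(mK)^{1/3}c.$$

**(b)** By Theorem 1, the bonuses $x$ and $x'$ are constant. Let $U=\{a\in E:x_a<u_a\}$. For $a\in U$ we have $n_a(1)=x_a^{-2}$, so $c\ge\sum_{a\in U}1/x_a$.

We claim that each action $A$ used under $D'$ contains some $a\in U$ with $x'_a\ge x_a$. We have $x'(A)=\Delta(A)\ge x(A)$, while $x'_a\le u'_a\le u_a=x_a$ outside $U$. If the claim failed, then $A\cap U$ would be empty and $u'(A)=\Delta(A)$, contradicting non-degeneracy.

Such an arm has $n'_a(1)\le(x'_a)^{-2}\le x_a^{-2}$. Hence $\sum_A\alpha'_A(1)\le\sum_{a\in U}x_a^{-2}\le c^2$, and

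$$c'=\sum_an'_a(1)x'_a\le\sum_a\sqrt{n'_a(1)}\le\Big(Km\sum_A\alpha'_A(1)\Big)^{1/2}\le\sqrt{mK}\,c.\qquad∎$$

## 6 PLAN-COMB-UCB: Removing the Paradox

The paradox arises because the indices decide both whether to explore and how. We can separate the two decisions with the estimate-then-plan template of Lattimore and Szepesvári (2017). The resulting policy, PLAN-COMB-UCB, is given $T$ and has three steps.

1. **Estimate.** For each base arm, play an action containing it $\lceil L^{3/4}\rceil$ times. From the online averages $\hat R(a)$, compute a best action $\hat A$, the gaps $\hat\Delta$, and $\hat\omega_a=(V(a)+\hat X(a)-\hat R(a))_+$. Let $\hat\beta_a(n)$ be (2) at $s=1$, with $T_{\rm S}(a)/L$ and $\hat\omega_a$ in place of $\kappa_a$ and $\omega_a$. If $T_{\rm S}(a)=0$, this is $n^{-1/2}$.
2. **Plan.** Minimize $\sum_{A\ne\hat A}\alpha_A\hat\Delta(A)$ over $\alpha\ge0$ with $\sum_A\alpha_A\le L$, subject to
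$$\sum_{a\in A\setminus\hat A}\hat\beta_a\Big(\sum_{B\ni a}\alpha_B\Big)\le\hat\Delta(A)-L^{-1/16}\qquad\text{for all }A\ne\hat A.$$
Take $\alpha=0$ if this is infeasible. Play each $A$ for $\lceil\alpha_AL\rceil$ rounds.
3. **Continue.** Run MIN-COMB-UCB with all the samples collected.

**Theorem 5.** *With dataset $D'$, PLAN-COMB-UCB satisfies*

$$\limsup_{T\to\infty}\ \mathbb E[\mathrm{Reg}_T]/L\ \le\ \inf_{D\preceq D'}\underline C(D)\ \le\ \Psi_0.$$

Theorem 5 is proved in Appendix C. On the instances of Section 5.1, the policy improves on MIN-COMB-UCB by the factors in Theorem 4. We do not claim that Step 2 can be solved efficiently.

## 7 Conclusion and Remarks

Better offline data can increase the regret of MIN-COMB-UCB, and we have determined the order of the worst increase in three regimes.

Three questions remain open. For biased data of size $\Theta(\log T)$, our bounds hold for every equilibrium path, but we have not shown that the cost is unique outside matroids. We do not know the best constant in Theorem 3(b). It would also be useful to obtain Theorem 5 with one oracle call per round and without knowing $T$.

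## References

- Acemoglu, Makhdoumi, Malekian, Ozdaglar (2018). Informational Braess' paradox: The effect of information on traffic congestion. *Operations Research*.
- Beckmann, McGuire, Winsten (1956). *Studies in the Economics of Transportation*.
- Braess (1968). Über ein Paradoxon aus der Verkehrsplanung. *Unternehmensforschung*.
- Brualdi (1969). Comments on bases in dependence structures. *Bull. Austral. Math. Soc.*
- Chen, Wang, Yuan (2013). Combinatorial multi-armed bandit: General framework and applications. *ICML*.
- Cheung, Lyu (2024). Online bandits with (biased) offline data: Adaptive learning under distribution mismatch. arXiv:2405.02594.
- Fan, Glynn (2022). The typical behavior of bandit algorithms. Preprint.
- Fujishige, Goemans, Harks, Peis, Zenklusen (2017). Matroids are immune to Braess' paradox. *Math. Oper. Res.*
- Kalvit, Zeevi (2021). A closer look at the worst-case behavior of multi-armed bandit algorithms. *NeurIPS*.
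- Kveton, Wen, Ashkan, Szepesvári (2015). Tight regret bounds for stochastic combinatorial semi-bandits. *AISTATS*.
- Lattimore, Szepesvári (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.
- Massoulié, Roberts (2002). Bandwidth sharing: Objectives and algorithms. *IEEE/ACM Trans. Networking*.
- Mielke, Theil (2004). On rate-independent hysteresis models. *NoDEA*.
- Prevost, Mathieu, Maillard (2025). Asymptotically optimal problem-dependent bandit policies for transfer learning. arXiv:2509.19098.
- Prevost, Mathieu, Radji, Maillard (2026). Transfer learning in bandits from unknown adaptive policies: Problem-dependent lower and upper bounds. arXiv:2610.21582.
- Shivaswamy, Joachims (2012). Multi-armed bandit problems with history. *AISTATS*.
- Talebi, Proutière (2016). An optimal algorithm for stochastic matroid bandit optimization. *AAMAS*.
- Wang, Chen (2017). Improving regret bounds for combinatorial semi-bandits with probabilistically triggered arms and its applications. *NeurIPS*.
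- Zhou, Zhang, Chen, Kong (2025). Hybrid combinatorial multi-armed bandits with probabilistically triggered arms. Preprint.

## Appendix A. Proofs for the Stochastic Analysis

Let $I_t(a)$ be the index of $a$ minus $\mu(a)$. Let $\xi_t$ be the event that, for all $a$,

$$0\le I_t(a)\le\min\big\{2\sqrt{\ell_t/N_t(a)},\ 2\sqrt{\ell_t/T_{\rm S}(a)}+\omega_a\big\}.$$

The subGaussian tail bound and a union bound over the values of $N_t(a)$ give $\Pr(\xi_t^c)\le4Kt\,e^{-\ell_t/2}=t^{-2}$, as in Lemma 1 of Cheung and Lyu. Let $Z$ count the initialization rounds and the later rounds in which $\xi_t$ fails. Then $\mathbb EZ\le K+2$.

### A.1 Proof of Proposition 1

We use the amortization argument of Wang and Chen (2017), with general weights $x$. On $\xi_t$, the selection rule gives $\Delta(A_t)\le\sum_{a\in A_t\cap E}I_t(a)$. Since $x(A_t)\le\Delta(A_t)$,

$$\Delta(A_t)\le\sum_{a\in A_t\cap E}(2I_t(a)-x_a)_+.$$

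Over all such rounds, arm $a$ contributes at most $\sum_{N\ge1}(4\sqrt{L/N}-x_a)_+\le16L/x_a$. It contributes nothing if $T_{\rm S}(a)(x_a-2\omega_a)_+^2\ge16L$. Otherwise, the bracket in the proposition exceeds $16L/x_a$. The remaining rounds cost at most $Z\max_A\Delta(A)$. ∎

Applying this argument up to round $t$, with $x=x^\circ$, also gives

$$\#\{\tau\le t:A_\tau\ne A^*\}\le\Lambda\ell_t+Z,\qquad\Lambda=16\Psi_0\big/\min_{A\ne A^*}\Delta(A).\tag{5}$$

### A.2 Proof of Lemma 1

**Step 1: The noise is negligible.** Let $\mathcal G_T$ be the event that, for every arm $a$:

- the centered sum of its first $N$ online observations has absolute value at most $L^{1/4}\sqrt N$, for all $N\le T$;
- the centered sum of its offline samples has absolute value at most $L^{1/4}\sqrt{T_{\rm S}(a)}$.

The subGaussian maximal inequality, applied on dyadic blocks of $N$, gives

$$\Pr(\mathcal G_T^c)\le2K(\log_2T+2)e^{-\sqrt L/4}.$$

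Let $\beta_a^T$ be (2) with $T_{\rm S}(a)/L$ in place of $\kappa_a$, and let $\sigma_\pm=\sqrt{\ell_t/L}\pm2L^{-1/4}$. On $\mathcal G_T$,

$$\beta^T_a\big(N_t(a)/L,\sigma_-^2\big)\le I_t(a)\le\beta^T_a\big(N_t(a)/L,\sigma_+^2\big).\tag{6}$$

The lower bound requires $\sigma_->0$. For fixed $s>0$ and large $T$, this holds for all $t\ge T^s/2$.

**Step 2: Compactness.** Take any sequence of horizons tending to infinity, and for each one an outcome in $\mathcal G_T'=\mathcal G_T\cap\{Z\le\sqrt L\}$. Let $\alpha_A^T(s)L$ be the number of plays of $A$ up to round $T^s$.

By (5) and Helly's selection theorem, a subsequence of $\alpha^T$ converges pointwise on $[0,1]$ to a non-decreasing $\alpha$ with $\sum_A\alpha_A(s)\le\Lambda s$. We show that $\alpha$ is an equilibrium path.

**Step 3: Feasibility.** Fix $s>0$. Only $O(L)$ rounds are sub-optimal, so $A^*$ is played in some round $t\in[T^s/2,T^s]$. In that round, for every $A$,

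$$\sum_{a\in A\cap E}I_t(a)\le\Delta(A)+\sum_{a\in A^*\setminus A}I_t(a).$$

For $a\in A^*$ we have $N_t(a)/L\to\infty$, so $I_t(a)\to0$. For $a\in E$ we have $N_t(a)/L\le n_a(s)+o(1)$. Since $\ell_t/L\to s$, (6) gives $x(s)(A)\le\Delta(A)$.

**Step 4: Continuity and tightness.** Let $0<s_1<s_2\le1$, and suppose $\gamma=\alpha_A(s_2)-\alpha_A(s_1)>0$. At the last play of $A$ in $(T^{s_1},T^{s_2}]$, each $a\in A\cap E$ has $N_t(a)/L\ge n_a(s_1)+\gamma-o(1)$. All $I_t(a)$ are non-negative by (6). The selection rule and (6) therefore give

$$\sum_{a\in A\cap E}\beta_a(n_a(s_1)+\gamma,s_2)\ge\Delta(A).\tag{7}$$

Suppose that $\alpha_A$ has a jump of size $\gamma>0$ at some $s>0$. Let $s_1\uparrow s$ and $s_2\downarrow s$, keeping $s_2=1$ if $s=1$. Then (7) and Step 3 yield

$$\sum_{a\in A\cap E}\beta_a(n_a(s-)+\gamma,s)\ge\Delta(A)\ge\sum_{a\in A\cap E}\beta_a(n_a(s-),s).$$

So every bonus in these sums is on its flat part, and $\omega(A)=\Delta(A)$. This contradicts non-degeneracy. Thus $\alpha$ is continuous.

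If $s>0$ lies in the support of $d\alpha_A$, the same limit in (7) shows that $A$ is tight at $s$.

**Step 5: Expectations.** Since $\Pr(\mathcal G'_T)\to1$, Steps 2–4 show that paths exist. They also show that, uniformly on $\mathcal G_T'$, the distance from $\mathrm{Reg}_T/L$ to the set of path costs tends to zero. By (5), the complement of $\mathcal G_T'$ contributes at most

$$\max_A\Delta(A)\cdot\big(\Lambda(1-\Pr(\mathcal G_T'))+\mathbb EZ/L\big)=o(1)$$

to $\mathbb E[\mathrm{Reg}_T]/L$. ∎

## Appendix B. Proofs for Equilibrium Paths

For unbiased data, let $F=\{a\in E:\kappa_a<\infty\}$ and $v_a=\sqrt{n_a+\kappa_a}$. Then $x_a=\sqrt s/v_a$ on $F$, and $x_a=0$ elsewhere. Feasibility implies $v_a(s)>0$ for $s>0$. In the arguments for unbiased data, sums over arms are restricted to $F$.

### B.1 Proof of Theorem 2

Take two paths, with coordinates $v$ and $\tilde v$. Applying (4) to the first path with $y=\tilde x$, and to the second with $y=x$, gives

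$$\sum_a\frac{v_a-\tilde v_a}{\tilde v_a}\,dv_a\le0,\qquad\sum_a\frac{\tilde v_a-v_a}{v_a}\,d\tilde v_a\le0.$$

The symmetric function $Q(v,w)=(v-w)^2/(v+w)$ satisfies

$$\partial_vQ=\frac{v-w}w-\frac{(v-w)^2(v+2w)}{w(v+w)^2}\le\frac{v-w}w.$$

Since $dv_a$ and $d\tilde v_a$ are non-negative, $\sum_aQ(v_a,\tilde v_a)$ is non-increasing in $s$. It tends to $0$ as $s\to0$, because $Q(v,w)\le|v-w|$.

Hence $v=\tilde v$. The bonuses agree, and the costs agree by (4). Lemma 1 completes the proof. ∎

### B.2 Proof of Proposition 2

For each base $A$, there is a bijection $\pi:A\setminus A^*\to A^*\setminus A$ such that every $A^*-\pi(a)+a$ is a base (Brualdi, 1969). The gaps of these single exchanges sum to $\Delta(A)$. Thus $\Delta_{\min}(a)$ is attained by a single exchange, and $\sum_{a\in A\cap E}\Delta_{\min}(a)\le\Delta(A)$.

It follows that $\mathcal X=\prod_a[0,\Delta_{\min}(a)]$, and that a tight action has $x_a=\Delta_{\min}(a)$ on all its arms in $E$. By (4), $c=\sum_a\Delta_{\min}(a)n_a(1)$.

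Feasibility gives $\beta_a(n_a(1),1)\le\Delta_{\min}(a)$. If $n_a(1)>0$, let $s$ be the last point in the support of $dn_a$. Then

$$\Delta_{\min}(a)=\beta_a(n_a(1),s)\le\beta_a(n_a(1),1),$$

so equality holds. By non-degeneracy, $\beta_a(\cdot,1)$ is not flat at this height. Hence $n_a(1)$ is the stated minimum. Lemma 1 gives the formula, and monotonicity follows because better data have smaller bonuses. ∎

### B.3 Proof of Theorem 3

By Cauchy–Schwarz and (4) with $y=x^\circ$,

$$\sum_{a\in E}\sqrt{n_a(1)}\le\sqrt{c\,\Psi_0}.\tag{8}$$

**Part (b).** Since $x_a\le n_a^{-1/2}$, (4) gives $c\le2\sum_a\sqrt{n_a(1)}$. By (8), $c\le4\Psi_0$.

**Part (a), all-or-nothing data.** By Theorem 1, $c=\sum_an_a(1)x_a(1)\le\sum_a\sqrt{n_a(1)}$. By (8), $c\le\Psi_0$.

**Part (a), unbiased data.** We first show that the path is locally Lipschitz on $(0,1]$. For $0<s<s'$, put $\delta_a=v_a(s')-v_a(s)$. Integrating (4) over $[s,s']$ with the constant $y=x(s)$ gives

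$$2\sqrt{s'}\sum_a\delta_a\ge\sqrt s\sum_a\big(2\delta_a+\delta_a^2/v_a(s)\big).$$

By Cauchy–Schwarz, $\sum_a\delta_a\le2(\sqrt{s'/s}-1)\sum_av_a(s)$. So $n_a$ is locally Lipschitz for $a\in F$. Every action that is played contains an arm of $F$, so each $\alpha_A$ is locally Lipschitz too.

Consider a point $s\in(0,1)$ where the path is differentiable. If $\dot\alpha_A(s)>0$, then $x(\cdot)(A)$ attains its maximum $\Delta(A)$ at $s$, so its derivative vanishes there. Weighting these derivatives by $\dot\alpha_A$ and summing gives $\sum_a\dot n_a\dot x_a=0$. Since $\dot x_a=(x_a-\dot n_ax_a^3)/(2s)$,

$$\dot c=\sum_a\dot n_ax_a=\sum_a\dot n_a^2x_a^3.$$

By Hölder's inequality and (4),

$$\dot c^{\,3}=\Big(\sum_a\dot n_ax_a\Big)^3\le\Big(\sum_a\dot n_a^2x_a^3\Big)\Big(\sum_a\dot n_ax_a^\circ\Big)\Big(\sum_a\frac1{x_a^\circ}\Big)\le\dot c^{\,2}\,\Psi_0.$$

Thus $\dot c\le\Psi_0$ almost everywhere, and $c\le\Psi_0$.

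**Part (c).** The actions are $A^*=\{o\}$, $\{e\}$ and $\{e,f\}$, with gaps $0$, $7/6$ and $2$. Then $\Psi_0=2$. Let $\kappa_e=0$, $\kappa_f=\kappa=1/50$ and $\omega_f=2/3$.

For $s<\kappa/36$ we have $x_f<5/6$ and $x_e\le7/6$, so $\{e,f\}$ is slack. Feasibility of $\{e\}$ at $s=\kappa/36$ then forces $\alpha_{\{e\}}(1)\ge\kappa/49$. At $s=1$ there are two cases.

*Case 1: $x_f=n_f^{-1/2}$.* Then $n_e^{-1/2}+n_f^{-1/2}\le2$, so $n_e+n_f\ge2$ by convexity. Hence

$$c=n_e+n_f+\alpha_{\{e\}}/6\ge2+\kappa/294.$$

*Case 2: $x_f<n_f^{-1/2}$.* Use the notation (3) for arm $f$. Since $(n_f+\kappa)^{-1/2}\le x_f<2$, we have $p>1-4\kappa$ and $\sqrt p>0.95$. The inequality $\phi(p)<r$ gives $r>\omega_f(1+\sqrt p)$, and therefore

$$x_f=\phi(p)>\omega_f(1+\sqrt p)>1.3.$$

Thus $x_e<0.7$, $n_e>2$ and $c\ge\frac76n_e>\frac73$.

Every path has cost at least $2+\kappa/294$. Lemma 1 now gives all three parts. ∎

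## Appendix C. Proof of Theorem 5

Fix $D\preceq D'$, an equilibrium path $\alpha$ for $D$ with cost $c$, and $\eta>0$. Put $\bar\alpha_A=\alpha_A(1)+\eta$.

For each sub-optimal action, this increase either strictly lowers one of its bonuses or leaves all of them on their flat parts. In the second case the action is slack, by non-degeneracy. So every sub-optimal action is slack at $\bar\alpha$ and $s=1$ under $D$, and hence under $D'$. From now on, all bonuses refer to $D'$.

The events $\mathcal G_T$ and $\xi_t$ obey the same probability bounds under any policy. Work on $\mathcal G_T$, with $T$ large. After Step 1, the online averages have error at most $L^{-1/8}$. Thus $\hat A=A^*$, $|\hat\Delta-\Delta|\le2mL^{-1/8}$, and

$$|\hat\omega_a-\omega'_a|\le L^{-1/8}+L^{1/4}/\sqrt{T_{\rm S}(a)}.$$

Both $\hat\beta_a(n)$ and $\beta^T_a(n,1)$ are at least $(n+T_{\rm S}(a)/L)^{-1/2}$. Whenever they are finite, it follows that

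$$|\hat\beta_a(n)-\beta^T_a(n,1)|\le L^{-1/8}\big(1+\min\{\hat\beta_a(n),\beta^T_a(n,1)\}\big).\tag{9}$$

Consequently $\bar\alpha$ is feasible in Step 2. Steps 1 and 2 therefore incur regret at most $(c+\eta\sum_A\Delta(A)+o(1))L$.

In Step 3, the upper bound in (6), inequality (9) and the constraints of the plan give, for every $A\ne A^*$,

$$\sum_{a\in A\cap E}I_t(a)\le\Delta(A)-L^{-1/16}+O(L^{-1/8})<\Delta(A).$$

So a sub-optimal action is played only when $\xi_t$ fails. These rounds cost $O(1)$ in expectation.

Outside $\mathcal G_T$, Steps 1 and 2 last $O(L^2)$ rounds. By the argument for (5), Step 3 has $O(L)$ sub-optimal rounds in which $\xi_t$ holds. Since $L^2\Pr(\mathcal G_T^c)\to0$, this contribution is negligible.

Letting $\eta\to0$ bounds the upper limit by $c$. Taking the infimum over paths and applying Lemma 1 bounds it by $\underline C(D)$. The choice $\kappa\equiv0$ gives $\Psi_0$. ∎
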